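# Sequential Bellman Calibration for Arbitrary Reward Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A value predictor is Bellman calibrated if, at each value it reports, its Bellman targets average to that value. Existing guarantees assume independently sampled transitions. We ask how well the criterion can be met along one arbitrary reward sequence. At discount $\gamma=0$ this is classical sequential calibration, whose minimax cumulative error grows faster than $T^{0.571}$. We show that, with horizon $H=1/(1-\gamma)$, the minimax error grows as
$$T^{1/2+\Theta(1/\log 2H)}.$$
At long horizons, Bellman calibration is therefore polynomially easier than ordinary calibration, although the rate $\sqrt T$ is impossible at every discount. The gain comes from bootstrapping: the next forecast is part of the current target, so it can be used to cancel earlier errors. If rewards may react to past forecasts, the exponent stays above $1/2+c$ for an absolute constant $c>0$. Fixed and adaptive rewards, which share an exponent in classical calibration, thus have different exponents at long horizons.

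## 1 Introduction

Value predictions are often issued one after another along a single stream of experience. A service updates its estimate of future revenue each day, and a monitoring system revises long-run risk after each reading. The returns being predicted arrive much later. A natural running check therefore compares each prediction $v_t$ with its Bellman target $r_t+\gamma v_{t+1}$.

Van der Laan and Kallus [1] turn this check into a calibration criterion. They call $v$ *Bellman calibrated* if
$$E\{R+\gamma v(S')-v(S)\mid v(S)\}=0,$$
and they show how to enforce the condition using independent transitions. For one-step prediction, no sampling model is needed: a randomized forecaster can be calibrated on every outcome sequence [4]. We ask whether the same is true of Bellman calibration, and at what rate.

When $\gamma>0$, the forecaster writes part of its own target. This could hurt, because every revision of the forecast creates a Bellman residual. It could also help, because a revision can be chosen to offset past residuals. We show that the second effect prevails at long horizons, and we determine the order of the remaining excess over the exponent $1/2$ (Table 1).

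**Table 1.** Bounds on the exponent of $T$ in the minimax error. The constants $c,C>0$ are absolute.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $\gamma=0$, binary outcomes, fixed or adaptive [9] | $0.5711$ | $0.6379$ |
| Any $\gamma$, fixed rewards | $1/2+c/\log 2H$ | $1/2+C/\log 2H$ |
| Any $\gamma$, adaptive rewards | $1/2+c$ | $2/3$ |

**Contributions.**

1. We formulate **sequential Bellman calibration** and show that it is attainable with randomization and unattainable without it.
2. We prove an **upper bound** whose exponent tends to $1/2$ as $H$ grows. It rests on a *sweep*, a move that uses the bootstrap term to cancel errors in many ranges of the forecast at once.
3. We prove a **matching lower bound** on the order of the excess exponent, valid at every discount.
4. We prove a **separation** between fixed and adaptive rewards.

### 1.1 Related work

**Bellman calibration.** The criterion comes from [1]. It has been extended to importance weights [2] and to calibration along a learned error model [3]. These works study batch data. Schapire and Warmuth [13] analyze temporal-difference learning on arbitrary sequences, with squared loss in place of calibration.

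**Sequential calibration.** Deterministic forecasters cannot be calibrated [5], while randomized ones achieve error $O(T^{2/3})$ [4, 6]. Qiao and Valiant [7] ruled out the rate $\sqrt T$. Dagan et al. [8] improved both bounds. Recent work [9] shows that fixed and adaptive adversaries have a common exponent, between $0.5711$ and $0.6379$; see also [10]. Rates near $\sqrt T$ are known for weaker error measures, such as distance from calibration [11]. We keep the classical measure, which conditions on the exact forecast. Strategic cancellation of past errors is familiar in that setting [7, 12], and bootstrapping gives it a new mechanism.

**Techniques.** We use Hart's minimax argument [6], interleaving for delayed feedback [14], and a quadratic potential of the kind used in queueing [15]. Our lower bound shares the nested structure of [7, 8]. Their arguments do not account for a forecaster who can move its own targets, so we replace sign preservation by a random test function with nearly monotone conditional means.

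## 2 Sequential Calibration for Value Forecasts

### 2.1 Setup and Notation

Fix $\gamma\in[0,1)$ and $T\ge1$, both known to the forecaster. Write $H=1/(1-\gamma)$ and $\lambda=H-1$. At step $t\le T$, the forecaster issues $v_t\in[0,H]$ and then observes $r_t\in[0,1]$. It ends by issuing $v_{T+1}$. Each forecast may depend on past rewards and on private randomness.

We work with normalized forecasts $u_t=v_t/H$. The Bellman residual is
$$\Delta_t:=r_t+\gamma v_{t+1}-v_t=(r_t-u_t)+\lambda(u_{t+1}-u_t),\qquad |\Delta_t|\le H.$$
Let $\delta_x$ be the unit mass at $x$. For a finitely supported signed measure $b$, let $\|b\|=\sum_x|b(\{x\})|$. The **sequential Bellman calibration error** is
$$\mathrm{Cal}_T:=\Big\|\sum_{t=1}^T\Delta_t\,\delta_{u_t}\Big\|=\sum_v\Big|\sum_{t\le T:\,v_t=v}(r_t+\gamma v_{t+1}-v)\Big|.$$
Thus $\mathrm{Cal}_T/T$ is the $\ell^1$ version of the error in [1], evaluated on the empirical law of $(v_t,r_t,v_{t+1})$.

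For **fixed rewards**, the minimax error is
$$\mathcal R_T:=\inf_{\text{forecaster}}\ \sup_{r\in[0,1]^T}E\,\mathrm{Cal}_T .$$
This model covers evaluation of a fixed policy in any environment, since predictions then do not affect rewards. For **adaptive rewards**, $r_t$ may be a randomized function of $v_1,\dots,v_{t-1}$, and we write $\mathcal R_T^{\rm ad}$. The symbol $\lesssim$ hides absolute constants.

### 2.2 Randomization Is Necessary and Sufficient

**Theorem 1 (Attainability).** *Every deterministic forecaster has $\mathrm{Cal}_T\ge(T-\lambda)/2$ on some reward sequence. With randomization, $\mathcal R_T\le\mathcal R_T^{\rm ad}\lesssim HT^{2/3}$.*

The proof of the upper bound treats the bootstrap term as part of the outcome. The next section uses it as a control.

## 3 Calibration by Sweeping

### 3.1 A Block Game

Fix a block length $m$ and a finite set $\mathcal U\subset[0,1]$ containing $0$. An *action* $(x,x')\in\mathcal U^2$ issues the forecasts $x,x',x,\dots$ for $m$ steps. An *outcome* $\omega$ consists of the block's rewards, rounded to multiples of $1/T$, and the first forecast $u^+\in\mathcal U$ of the next block. Define the *increment*
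$$g(x,x';\omega):=\frac{2}{m+\lambda}\sum_{t\text{ in the block}}\Delta_t\,\delta_{u_t},\qquad \|g\|\le 2H .$$
Set
$$Y(\omega):=\frac{\sum_t r_t+\lambda u^+}{m+\lambda}\in[0,1],\qquad \beta:=\frac{(m-1)\lambda}{m+\lambda}.$$
Swapping $x$ and $x'$ exchanges their roles at every step. Averaging $g$ over the two orders therefore gives $d_{Y(\omega)}(x,x')$, where
$$d_p(x,x'):=\{p-x+\beta(x'-x)\}\,\delta_x+\{p-x'+\beta(x-x')\}\,\delta_{x'} .\tag{1}$$
The terms with $\beta$ come from bootstrapping. They add positive error at the lower forecast and negative error at the higher one, whatever the rewards are.

In the *block game*, the forecaster chooses actions and an opponent chooses outcomes for $N$ rounds. They move simultaneously and observe the past. The forecaster pays the norm of the sum of the increments. Let $\mathrm{val}_N$ be the value of this finite zero-sum game.

**Lemma 1 (Reduction to blocks).** *We have*
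$$\mathcal R_T\le\tfrac32(m+\lambda)\max_{N\le T}\mathrm{val}_N+mH+1.$$
*If $m=1$, the same bound holds for $\mathcal R_T^{\rm ad}$.*

By the minimax theorem, we can bound $\mathrm{val}_N$ by responding to a known randomized opponent. The forecaster then knows $p=E\{Y(\omega)\mid\text{past}\}$ before each round. It draws a pair from a distribution of its choice and swaps the entries with probability $1/2$. The *drift* of this mixture, meaning the conditional mean of $g$, is the corresponding average of (1).

### 3.2 Rounding and Sweeping

Assume $H\ge1024$, and take $m=\lceil H\rceil$ and $K=\lfloor\sqrt H/8\rfloor$. Then $K\ge4$ and
$$\beta\ge\frac{\lambda^2}{2\lambda+1}\ge\frac H4\ge16K^2 .$$

For an interval $I=[a,a+w]$, define its *anchors* $I^-=a-w/2$ and $I^+=a+3w/2$, and put $e_I=\delta_{I^-}-\delta_{I^+}$. The *children* of $I$ are its $K$ equal subintervals. All anchors of descendants of $I$ lie in $[I^-,I^+]$. The set $\mathcal U$ will contain every anchor that we use.

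Suppose $p\in I$. To *round* at $I$, play $(I^-,I^-)$ with probability $(I^+-p)/(2w)$, and otherwise play $(I^+,I^+)$. The drift is $he_I$ with $h=(p-I^-)(I^+-p)/w\in[0,w]$.

**Lemma 2 (Sweep).** *Let $p\in I$. For each child $J$, let $a_J$ be a signed measure on $\mathcal U\cap[J^-,J^+]$ with total mass zero and $\|a_J\|\le w$. Then some mixture has drift*
$$\sum_J a_J+he_I,\qquad 0\le h\le3w .$$
*It uses only the supports of the $a_J$ and the anchors of $I$ and its children.*

A sweep can remove error $w$ from each of $K$ children while adding only $O(w)$ at the parent.

### 3.3 Recursive Sweeping

A *run* at $I$ is one instance of Algorithm 1, and it receives only rounds with $p\in I$. Let $b$ be the sum of the increments in those rounds. The run's *balanced error* is $b-b(\mathcal U)\delta_{I^-}$, which has total mass zero.

> **Algorithm 1: Recursive sweeping at an interval $I$ of width $w$**
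>
> **Initialize** the sweep count $S=0$. For each child $J$, set $z_J=0$ and prepare a fresh run at $J$. Write $y_J$ for the balanced error of the current run at $J$.
>
> **In the $n$th round received:**
> 1. If $n\le w^{-2}$, round at $I$.
> 2. Otherwise, if $\sum_J\|z_J\|>w(S+K)$, sweep with $a_J=-\min(1,w/\|z_J\|)\,z_J$. Set $z_J\leftarrow z_J+a_J$ for all $J$, and $S\leftarrow S+1$.
> 3. Otherwise, pass the round to the current run at a child containing $p$.
> 4. After the round, *retire* each child run with $\|y_J\|>\|z_J\|$: set $z_J\leftarrow z_J+y_J$ and prepare a fresh run at $J$.

The measure $z_J$ stores retired error that has not yet been swept.

**Theorem 2 (Upper bound for fixed rewards).** *If $H\ge1024$, then*
$$\mathcal R_T\lesssim H^4\log^2(2T)\;T^{\frac12+\frac{3}{\log(H/100)}} .$$

**Proof idea.** Suppose that child runs have error at most $A\sqrt n$ after $n$ rounds. Adding their errors would lose a factor $\sqrt K$ at each level. Sweeping reduces this factor to $17$, because a sweep never increases $w^2S^2+\sum_J\|z_J\|^2$. Only about $\log T/\log H$ levels are needed.

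## 4 Lower Bounds

**Theorem 3 (Lower bounds).** *There are absolute constants $c,C>0$ such that, for every $\gamma\in[0,1)$ and $T\ge CH^2$,*
$$\mathcal R_T\ge c\,T^{\frac12+\frac{c}{\log 2H}},\qquad \mathcal R_T^{\rm ad}\ge c\,\sqrt T\,(T/H^2)^c .$$
*Both bounds hold with binary rewards.*

**Proof idea.** We have $\mathrm{Cal}_T\ge\sum_t\phi(u_t)\Delta_t$ whenever $|\phi|\le1$. Against a nonincreasing $\phi$, the bootstrap term can lower this sum by only $O(H)$. This remains true if $\phi$ oscillates inside intervals that are $H$ times shorter than their distance from the current reward mean.

We construct a random $\phi$ whose conditional means have this form. Each level of the construction multiplies the error by a constant larger than one and shrinks intervals by a factor $O(H)$. An adaptive adversary can penalize forecasts in the oscillating intervals through the next reward, so a constant shrinking factor suffices.

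**Discussion.** Theorems 1–3 give, for every $\gamma\in[0,1)$,
$$\frac12+\frac c{\log 2H}\le\liminf_{T\to\infty}\frac{\log\mathcal R_T}{\log T}\le\limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}\le\frac12+\frac C{\log 2H}.$$
Theorem 1 supplies the upper bound when $H<1024$. For large $H$, the right side is below both the classical exponent and the adaptive exponent at the same discount.

The constants are not optimized. Theorem 2 beats $0.5711$ for $H\ge10^{21}$, so it describes the asymptotic law and does not locate the crossover. Its forecaster comes from the minimax theorem, and we do not claim that it is computationally efficient.

## 5 Conclusion

Bellman calibration can be achieved on every reward sequence, with a minimax exponent that exceeds $1/2$ by order $1/\log 2H$. The improvement over classical calibration comes from deliberate oscillation of the forecasts. A small sequential error should therefore be read with care when the system being audited supplies its own bootstrap targets. The leading constant in the exponent, the exact adaptive exponent, and an efficient forecaster remain open.

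## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Rounding the rewards changes $\mathrm{Cal}_T$ by at most $1$. Divide time into $\lfloor T/m\rfloor$ blocks and forecast $0$ afterwards. The leftover steps contribute at most $mH$.

Assign block $n$ to copy $n\bmod3$ of the game. Each copy follows an optimal mixed strategy for its number of rounds, with an independent seed. The outcome of block $n$ is known once block $n+1$ begins, in time for block $n+3$.

Fix one copy, the rewards, and the other two seeds. The action in block $n+1$ depends on its own copy's seed and on the actions and outcomes of blocks $n-2,n-5,\dots$. These involve only actions in blocks up to $n-1$. By induction, if block $n$ belongs to the fixed copy, its outcome is a function of that copy's earlier actions. The copy thus faces a legal opponent, and its expected payment is at most $\max_{N\le T}\mathrm{val}_N$. The triangle inequality gives the bound.

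If $m=1$, an adaptive reward $r_n$ also depends only on earlier actions. The same argument applies after fixing the adversary's randomness. ∎

**Proof of Theorem 1.** Given a deterministic forecaster, define $r_t=1\{u_t<1/2\}$ recursively. Let $\phi(u)=2\cdot1\{u<1/2\}-1$. Then $\phi(u_t)(r_t-u_t)\ge1/2$, and
$$\phi(u)(u'-u)\ge|u-\tfrac12|-|u'-\tfrac12|.$$
Summing gives $\mathrm{Cal}_T\ge(T-\lambda)/2$.

For the upper bound, take $m=1$ and $\mathcal U=\{0,1/G,\dots,1\}$. Play $(x,x)$ with $x$ nearest to $p$. Each drift has norm at most $1/G$, and $\|g\|\le2$. Orthogonality of martingale differences and Cauchy–Schwarz give
$$\mathrm{val}_N\le N/G+2\sqrt{(G+1)N}.$$
Take $G=\lceil T^{1/3}\rceil$ and apply Lemma 1. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 2

We construct a nonnegative combination of the measures (1) with total weight one. Let $x<x'$ lie in $[I^-,I^+]$, with $x'-x\ge w/K$. Since both points are within $2w$ of $p$ and $\beta\ge16K^2$,
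$$\frac{d_p(x,x')}{\beta(x'-x)}=(1+\epsilon)\delta_x-(1+\epsilon')\delta_{x'},\qquad|\epsilon|,|\epsilon'|\le\frac1{8K}.\tag{2}$$
One unit of (2) uses weight at most $1/(16Kw)$.

*Step 1: chain the children.* Write $a_J=\frac w2(\pi_J-\pi_J')$ with probability measures $\pi_J,\pi_J'$, adding common mass at $J^-$ if needed. Split the children into three classes by their index modulo $3$. Within a class, the intervals $[J^-,J^+]$ are at distance at least $w/K$ from one another and from $I^\pm$. For a class $J_1<\dots<J_s$,
$$\sum_i a_{J_i}+\frac w2e_I=\frac w2\Big\{(\delta_{I^-}-\pi'_{J_1})+(\pi_{J_1}-\pi'_{J_2})+\dots+(\pi_{J_s}-\delta_{I^+})\Big\}.$$
Hence $\sum_Ja_J+\frac{3w}2e_I$ is a nonnegative combination of measures $\delta_x-\delta_{x'}$ with $x'-x\ge w/K$. The coefficients sum to $(K+3)w/2\le Kw$. Replace each term by (2). This uses weight at most $1/16$ and leaves an error of norm at most $w/4$.

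*Step 2: move the error to the anchors.* Cancel positive error at $x\notin\{I^-,I^+\}$ using (2) for the pair $(I^-,x)$. Cancel negative error using $(x,I^+)$. This uses weight at most $1/16$. The error is now supported on $I^\pm$ and has norm at most $w/2$.

*Step 3: remove its total mass.* The measures $d_p(I^-,I^-)$ and $d_p(I^+,I^+)$ have total masses at least $w$ and at most $-w$, respectively. Weight at most $1/2$ on one of them makes the total mass of the error zero. The error then equals $h'e_I$ with $|h'|\le w/2$.

Spend the remaining weight on rounding. The final coefficient of $e_I$ lies in $[w,3w]$. ∎

### B.2 The full strategy

Take as roots the intervals $[2^{-j-1},2^{-j}]$ for $1\le j\le\lceil\log_2 2T\rceil$, together with their reflections about $1/2$. Subdivide each root to depth
$$L=\lceil\log T/(2\log K)\rceil .$$
Let $\mathcal U$ consist of $0$, $1$, and all anchors of these intervals. Then $\mathcal U\subset[0,1]$.

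Keep one run at each root, and send each round to a root containing $p$. If there is none, $p$ is within $1/T$ of $0$ or $1$, and we play that endpoint throughout the block. A run at depth $L$ has $w^{-2}\ge T$, so it always rounds.

Every mixture used by a run has drift of total mass zero. Each run therefore has four associated martingales:

- $Z^{\rm r}$, the sum of increment minus drift over rounds in which it rounds;
- $Z^{\rm s}$, the same sum over its sweeps;
- $(D_J)_J$, where $D_J$ is the total mass of the increments in rounds it passes to $J$;
- $b(\mathcal U)$, the total mass of all its increments.

Their differences have Euclidean norm at most $4H$. We use the following inequality [16]: a Hilbert-space martingale with $M_0=0$ and differences bounded by $B$ satisfies
$$\Pr(\|M_j\|_2\ge x)\le2\exp\{-x^2/(2jB^2)\}.$$
A run is identified by its depth and its first round. The rounds entering each martingale are selected predictably, so the inequality applies when the martingale is indexed by its own number of terms.

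Take $\sigma=CH\sqrt{\log2T}$ with $C$ a large absolute constant. A union bound gives an event of probability at least $1-1/T$ on which every such martingale has Euclidean norm at most $\sigma\sqrt j$ after $j$ terms, for all $j$.

### B.3 Error of a run

**Lemma 3.** *Let $A_{L+1}=0$ and $A_\ell=17A_{\ell+1}+7K\sigma^2$. On the event above, every run at depth $\ell$ satisfies, after any number $n$ of rounds,*
$$\|b\|+|b(\mathcal U)|\le A_\ell\sqrt n .$$

**Proof.** We use downward induction and write $A=A_{\ell+1}$. A child run with $n'$ rounds has balanced error of norm at most $A\sqrt{n'}$. The updates in Algorithm 1 give
$$b=\sum_J(y_J+z_J)+\sum_JD_J\delta_{J^-}+he_I+Z^{\rm r}+Z^{\rm s},\tag{3}$$
where
$$0\le h\le w\min(n,w^{-2})+3wS\le\sqrt n+3wS .$$

*Number of sweeps.* A sweep replaces $\|z_J\|$ by $(\|z_J\|-w)_+$. It therefore lowers $\sum_J\|z_J\|^2$ by at least
$$2w\sum_J\|z_J\|-Kw^2\ge w^2(2S+1),$$
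so it does not increase $w^2S^2+\sum_J\|z_J\|^2$. A retirement increases this quantity by at most $3\|y_J\|^2$. The retired runs occupy disjoint rounds, and hence
$$wS\le\sqrt3\,A\sqrt n.\tag{4}$$

*Stored and current errors.* The quantity $\sum_J(\|y_J\|+\|z_J\|)$ can increase only in a passed round. Just before such a round, $\|y_J\|\le\|z_J\|$ for all $J$, and $\sum_J\|z_J\|\le w(S+K)$. The round changes one $y_J$, whose new norm is at most $A\sqrt n$. Thus, at all times,
$$\sum_J(\|y_J\|+\|z_J\|)\le2w(S+K)+A\sqrt n.\tag{5}$$

*Noise from sweeps.* Suppose $S>0$, so that $w\sqrt n>1$. A run at an interval of width $w'$ uses its children only after $w'^{-2}$ rounds. Every anchor in the support of $Z^{\rm s}$ therefore belongs to $I$ or to a descendant of width greater than $1/(K\sqrt n)$. There are at most $4Kw\sqrt n$ such anchors. By Cauchy–Schwarz and the arithmetic–geometric mean inequality,
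$$\|Z^{\rm s}\|\le(4Kw\sqrt n)^{1/2}\sigma\sqrt S\le wS+K\sigma^2\sqrt n.\tag{6}$$

The other martingales satisfy $\|Z^{\rm r}\|\le\sigma\sqrt{2n}$, $\sum_J|D_J|\le\sigma\sqrt{Kn}$, and $|b(\mathcal U)|\le\sigma\sqrt n$. Combining these bounds with (3), (5), and (6) gives
$$\|b\|+|b(\mathcal U)|\le9wS+(A+7K\sigma^2)\sqrt n .$$
The claim follows from (4), since $9\sqrt3+1<17$. ∎

### B.4 Proof of Theorem 2

We have $A_0\le8K\sigma^217^L$, and there are $O(\log2T)$ roots. Endpoint rounds contribute $O(H\sqrt T)$ in expectation. The exceptional event contributes at most $2H$. For $N\le T$, it follows that
$$\mathrm{val}_N\lesssim KH^2\log^2(2T)\,17^L\sqrt T .$$
Since $K\ge\sqrt H/10$ and $\log17<3$, we have $17^L\le17\,T^{3/\log(H/100)}$. Lemma 1 completes the proof. ∎

## C Proof of Theorem 3

### C.1 A finite random experiment

**Lemma 4.** *There exist an integer $k_0\ge1$, a finite set $\mathcal X\subset(0,1)$, weights $\alpha:\mathcal X\to[1/k_0,1]$, and a finite sequential random experiment that visits distinct points $X_1,\dots,X_\nu\in\mathcal X$ and then outputs a signed measure $\mu$ on $\mathcal X$, with the following properties.*

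*(a) The measure $\mu$ has total mass one, and its distribution function takes values in $[0,1]$.*

*(b) Given the history up to any visit $X_i$, the conditional mean of $\mu$ is a probability measure. It has mass $\alpha(X_i)$ at $X_i$ and equal masses on the two sides of $X_i$.*

*(c) $\kappa:=E\sum_{i\le\nu}\alpha(X_i)^2>1$.*

**Proof.** *Filling an interval.* Give a configuration with an odd number of points consecutive integer ranks, with rank $0$ at its median. Suppose that an open interval $G$ is to receive the points of ranks $-A,\dots,B$.

While $A,B\ge1$, place a point in $G$ and visit it. Then proceed as follows.

- With probability $B/(A+B)$, give it rank $-A$, decrease $A$ by one, and keep the part of $G$ to its right.
- Otherwise, give it rank $B$, decrease $B$ by one, and keep the part to its left.

When $\min(A,B)=0$, place the remaining points in $G$ without visiting them. At its visit, each visited point has conditional mean rank zero.

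*Three stages.* Let $k$ be large and odd. A gap means an interval between consecutive points of the current configuration. Each stage defines a probability measure.

1. Fill $(0,1)$ with $k$ points. The stage measure is uniform on them.
2. Choose a gap uniformly and fill it with $2k$ new points, using ranks in the combined configuration. The stage measure is uniform on all $3k$ points.
3. Choose a gap uniformly, place one point in it, and visit that point. The stage measure is the unit mass there.

If the experiment reaches stage 3, it outputs that stage's measure. Points placed in the three stages have weights $1/k$, $1/(3k)$, and $1$. The decision tree is finite, so we can choose all placements in it to be distinct. The weight is then a function of the point, and we take $k_0=3k$.

*Stopping early.* After stage 1 or 2, let $x_1<\dots<x_n$ be the configuration. Given that the next stage uses gap $j$, its measure has conditional mean
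$$\alpha'\sum_i\delta_{x_i}+(1-n\alpha')\pi_j ,$$
where $\pi_j$ is a probability measure in that gap. Here $(n,\alpha')$ is $(k,1/(3k))$ or $(3k,0)$. Before choosing a gap, stop with probability $\epsilon=(1/n-\alpha')/(1-\alpha')$ and output
$$\mu=\sum_{i=1}^n\delta_{x_i}-\sum_{j=1}^{n-1}\pi_j .$$
The positive and negative unit masses alternate, so (a) holds. Moreover,
$$\epsilon+(1-\epsilon)\alpha'=\frac1n,\qquad\frac{(1-\epsilon)(1-n\alpha')}{n-1}=\epsilon .$$
By backward induction, the conditional mean of $\mu$ at the end of each stage is the stage measure. Together with the zero mean rank at each visit, this proves (b). Stage 3 is reached with probability $1-1/k$.

*Counting visits.* During filling, $(A,B)$ is the OK Corral process [17]. The quantity $A(A+1)-B(B+1)$ is a martingale: it changes by $-2A$ or $2B$, with probabilities proportional to $B$ and $A$. In stage 1, it starts at zero and makes at most $k$ steps, each of size at most $k$. If $D$ is the final value of $\max(A,B)$, then $ED^4\le k^3$. Stage 1 leaves $D+1$ points unvisited, so it visits at least $k-1-k^{3/4}$ points in expectation.

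In stage 2, both $A$ and $B$ start above $k/2$, so there are at least $k/2$ visits. Therefore
$$\kappa\ge\frac{k-1-k^{3/4}}{k^2}+\Big(1-\frac1k\Big)\Big(\frac1{18k}+1\Big)=1+\frac1{18k}-O(k^{-5/4}).$$
This exceeds one for large $k$. ∎

Fix one such experiment. Its parameters are absolute constants from now on.

### C.2 Rewards and test function

Let $d$ be the least distance between distinct points of $\mathcal X\cup\{0,1\}$. Set
$$\Lambda=\begin{cases}k_0^2H&\text{for fixed rewards},\\ k_0^2&\text{for adaptive rewards},\end{cases}\qquad\Gamma=\frac{\Lambda+1}{d}.$$
Then $\Gamma\ge\max(k_0^2,|\mathcal X|,\kappa)$. For a large absolute constant $C_0$ and $T\ge C_0H^2$, let $L\ge0$ be the largest integer with
$$C_0H^2\Gamma^{4L}\le T,\qquad\text{and put }n=T\kappa^{-L}.\tag{7}$$

**Intervals.** Build a tree of closed intervals of depth $L$. The root $P_0$ has center $1/2$ and width $1/(16k_0H)$. An internal interval $P$ has one child $P_x$ for each $x\in\mathcal X$, centered at relative position $x$ and of width $|P|/\Gamma$. Each child is separated from its siblings, and from the endpoints of its parent, by at least $\Lambda$ times its own width.

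Set $a(P_0)=1$ and $a(P_x)=a(P)\alpha(x)$. Give each internal interval an independent copy of the experiment, with output $\mu_P$. For each leaf, let
$$N_P=\lceil n\,a(P)^2\rceil,\qquad\theta_P=\text{center}(P)\pm\frac1{7\sqrt{N_P}},$$
with an independent fair sign. By (7), $n\,a(P)^2\ge C_0H^2\Gamma^{2L}$. For large $C_0$, this gives $\theta_P\in P$ and $N_P\le2n\,a(P)^2$.

**Rewards.** Traverse the tree depth first, entering the children that each experiment visits, in order. Spend $N_P$ steps at each visited leaf, and let $\tau$ be the total duration.

For fixed rewards, draw independent Bernoulli$(\theta_P)$ rewards at leaf $P$. For adaptive rewards, use mean $\theta_P+\eta(u_{t-1})$ at all but the first step of the leaf, with $\eta$ defined below. After time $\tau$, set every reward to $(1+s)/2$, where $s$ is another independent fair sign. Truncate the sequence at $T$.

**Test function.** Call a function a *step across $P$* if it takes values in $[-1,1]$, equals $1$ to the left of $P$, and equals $-1$ to the right. Define
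$$\phi_P(u)=\operatorname{sign}(\theta_P-u)\ \text{ at leaves},\qquad\phi_P=\sum_{x\in\mathcal X}\mu_P(\{x\})\,\phi_{P_x}\ \text{ otherwise}.$$
On $P_x$, the latter function lies between $1-2\mu_P((0,x))$ and $1-2\mu_P((0,x])$. Lemma 4(a) and induction show that $\phi_P$ is a step across $P$. With $\phi=\phi_{P_0}$, we obtain
$$\mathrm{Cal}_T\ge\sum_{t\le T}\frac{\phi(u_t)+s}{2}\,\Delta_t.\tag{8}$$

### C.3 The conditional test at a leaf

Fix a visited leaf, with ancestors $P_0\supset\dots\supset P_L$. Write $a_\ell=a(P_\ell)$ and $\theta=\theta_{P_L}$. Let $\mathcal I$ record each ancestor's experiment up to the current visit, together with all experiments and signs in completed subtrees. Put $\bar\phi=E(\phi\mid\mathcal I,\theta)$.

Independence and Lemma 4(b) give
$$\bar\phi=a_L\operatorname{sign}(\theta-\cdot)+\sum_Qm_Q\psi_Q .$$
The sum runs over the siblings of $P_1,\dots,P_L$, which are pairwise disjoint. Each $\psi_Q$ is $\phi_Q$ or $E\phi_Q$, and hence is a step across $Q$. The weights $m_Q$ are nonnegative. Among the siblings of $P_\ell$, they sum to $(a_{\ell-1}-a_\ell)/2$ on each side.

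Let $\chi_Q=(1+\psi_Q)/2$ for $Q$ left of the leaf, and $\chi_Q=(1-\psi_Q)/2$ for $Q$ right of it. Because the two sides have equal weight,
$$\bar\phi=a_L\operatorname{sign}(\theta-\cdot)+\sum_{Q\text{ left}}2m_Q\chi_Q-\sum_{Q\text{ right}}2m_Q\chi_Q.\tag{9}$$
In particular, $\bar\phi\ge a_\ell$ to the left of $P_\ell$, $\bar\phi\le-a_\ell$ to its right, and $|\bar\phi|\le a_\ell$ on $P_\ell$.

For fixed rewards, set $\eta=0$. For adaptive rewards, define on each sibling $Q$ of $P_\ell$
$$\eta(u)=\pm2\lambda m_Q\chi_Q(u)|Q|/a_\ell ,$$
with the plus sign on the left and the minus sign on the right. Set $\eta=0$ elsewhere. This function depends only on $\mathcal I$. Since $m_Q\le k_0a_\ell$, we have $|\eta|\le1/8$, so all reward means at leaves lie in $[1/4,3/4]$.

Writing $Q=[q,q']$, define
$$V(u)=a_L|u-\theta|+\sum_{Q\text{ left}}2m_Q(q-u)_++\sum_{Q\text{ right}}2m_Q(u-q')_+\ \in[0,1].$$

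**Lemma 5.** *In both models, for all $u,u'\in[0,1]$,*
$$\bar\phi(u)\{\theta-u+\lambda(u'-u)\}+\eta(u)\bar\phi(u')\ge a_L|\theta-u|+\lambda\{V(u)-V(u')\}.$$

**Proof.** Let $\chi$ take values in $[0,1]$, equal $1$ left of $Q$, and equal $0$ right of $Q$. Checking the cases $u<q$, $u\in Q$, and $u>q'$ gives
$$\chi(u)(u'-u)\ge(q-u)_+-(q-u')_++\chi(u)\{(u'-q)_+-|Q|\}1\{u\in Q\}.\tag{10}$$
We also have $\operatorname{sign}(\theta-u)(u'-u)\ge|u-\theta|-|u'-\theta|$.

Apply these inequalities, and the reflection of (10), to the terms of (9). Each term of (9) is nonnegative after multiplication by $\theta-u$. This proves the lemma when $u$ lies in no sibling $Q$. Otherwise, assume by symmetry that $u\in Q$, where $Q$ is a left sibling of $P_\ell$. It remains to show that
$$2m_Q\chi_Q(u)\big[\theta-u+\lambda\{(u'-q)_+-|Q|\}\big]+\eta(u)\bar\phi(u')\ge0 .$$

For fixed rewards, this follows from $\theta-u\ge\Lambda|Q|\ge\lambda|Q|$.

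For adaptive rewards, it suffices to show that
$$(u'-q)_+-|Q|+|Q|\,\bar\phi(u')/a_\ell\ge0 .$$
If $u'$ is left of $P_\ell$, this holds because $\bar\phi(u')\ge a_\ell$. Otherwise $u'>q'$, and the first two terms equal $u'-q'$. Let $i\le\ell-1$ be the largest index with $u'\in P_i$, where $P_{-1}=[0,1]$ and $a_{-1}=1$. Then
$$|\bar\phi(u')|/a_\ell\le a_i/a_\ell\le k_0^{\ell-i}.$$

- If $i=\ell-1$, separation of siblings gives $u'-q'\ge\Lambda|Q|\ge k_0|Q|$.
- If $i\le\ell-2$, then $u'\notin P_{i+1}$, while $Q$ lies in a child of $P_{i+1}$. Hence $u'-q'\ge\Lambda\Gamma^{\ell-i-2}|Q|\ge k_0^{\ell-i}|Q|$.

The required inequality holds in both cases. ∎

### C.4 Proof of Theorem 3

**Contribution of a leaf.** Condition on $\mathcal I$. This determines the set $\mathcal T$ of steps $t\le T$ spent at the leaf. Given also $\theta$, the variables $(u_t,r_t,u_{t+1})_{t\in\mathcal T}$ are independent of $s$ and of the unrevealed parts of $\phi$. In expectation, we may therefore replace $\phi+s$ by $\bar\phi$ at these steps.

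Replace each reward by its conditional mean, and sum Lemma 5 along the forecasts. The potential $V$ telescopes, and at most one term involving $\eta$ is left unmatched. Thus
$$E\Big[\sum_{t\in\mathcal T}\{\phi(u_t)+s\}\Delta_t\,\Big|\,\mathcal I\Big]\ge a_L\sum_{t\in\mathcal T}E\big(|\theta-u_t|\,\big|\,\mathcal I\big)-H.\tag{11}$$

Write $\xi=1/(7\sqrt{N_{P_L}})$. The two values of $\theta$ change each reward mean by $2\xi$, and all these means lie in $[1/4,3/4]$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history through this leaf is at most
$$N_{P_L}\cdot\tfrac{16}3(2\xi)^2<\tfrac12 .$$
Pinsker's inequality bounds their total variation distance by $1/2$. The distances from any forecast to the two values of $\theta$ sum to at least $2\xi$. Consequently,
$$a_L\,E\big(|\theta-u_t|\,\big|\,\mathcal I\big)\ge\frac{a_L\xi}2\ge\frac1{20\sqrt n}.\tag{12}$$

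**Steps after the traversal.** If $s=1$, these steps have reward $1$, and the test in (8) is $\chi=(1+\phi)/2$. On $P_0$ we have $1-u\ge\lambda|P_0|$. Apply (10) with $Q=P_0$ and sum over time. These steps contribute at least $-\lambda$. The case $s=-1$ is symmetric.

There are at most $|\mathcal X|^L$ leaves. Combining (8), (11), and (12) gives
$$E\,\mathrm{Cal}_T\ge\frac{E\min(\tau,T)}{40\sqrt n}-2H|\mathcal X|^L.\tag{13}$$

**Duration.** Let $W_L=\kappa^{-L}\sum_{P\text{ visited leaf}}a(P)^2$, so that $\tau\ge TW_L$. Conditioning on the root experiment shows that $W_L$ is distributed as
$$\kappa^{-1}\sum_{i\le\nu}\alpha(X_i)^2\,W_{L-1}^{(i)},$$
where the copies $W_{L-1}^{(i)}$ are independent of one another and of that experiment. Hence $EW_L=1$. Since $E\sum_i\alpha(X_i)^4\le\kappa$, we also have
$$EW_L^2\le|\mathcal X|^2+\kappa^{-1}EW_{L-1}^2 .$$
Because $\kappa>1$, the second moments are bounded uniformly in $L$. The Paley–Zygmund inequality then gives $\Pr(W_L\ge1/2)\gtrsim1$, so $E\min(\tau,T)\gtrsim T$.

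**Completing the bound.** The first term of (13) is at least a constant times $\kappa^{L/2}\sqrt T$. By (7), the subtracted term is at most $2\sqrt{T/C_0}$. For large $C_0$, maximality of $L$ yields
$$E\,\mathrm{Cal}_T\gtrsim\kappa^{L/2}\sqrt T\gtrsim\sqrt T\,(T/H^2)^{\log\kappa/(8\log\Gamma)} .$$

For adaptive rewards, $\Gamma$ is an absolute constant, which proves the second bound of the theorem. For fixed rewards, $\log\Gamma$ is of order $\log2H$, and $H^{1/\log2H}\le e$. The rewards in this case were drawn independently of the forecaster, so some fixed sequence attains at least the average error. This proves the first bound. ∎
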